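# Reinforcement Learning with Human Feedback: A Sharp Threshold for Learning from Dynamic Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline reinforcement learning with human feedback in the dynamic discrete choice model of Li, Yang and Wang (2023). A human with discount factor $\gamma$ and $A$ actions plays the softmax of her own action values, and the learner sees only her trajectories. The existing guarantee relies on an anchor action of known value. We replace the anchor by arbitrary linear restrictions on the reward and ask when the information in the choices can actually be extracted. The answer changes abruptly at the root $\gamma_c$ of
$$\gamma_c\log\frac{(A-1)(1+\gamma_c)}{1-\gamma_c}=2,$$
which is about $0.834$ for two actions. Below $\gamma_c$, one polynomial-time algorithm for linear MDPs with unknown transitions matches, up to polynomial factors, every learner whose output is covered by the data. This includes learners that know the transitions and have unlimited computation. Above $\gamma_c$, neither advantage can be made up, even with bounded rewards and data that cover every policy. Not knowing the transitions costs exponentially many trajectories. If one-way functions exist, there are known tabular MDPs in which polynomially many trajectories determine an almost optimal policy, yet every polynomial-time learner loses a constant fraction of the horizon.

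## 1 Introduction

In offline *Reinforcement Learning with Human Feedback* (RLHF), a learner sees what a person did, but not her rewards, and must find a good policy.

The *Dynamic Discrete Choice* (DDC) model links actions to rewards: the person looks ahead with discount factor $\gamma$ and chooses with logit noise (Rust, 1987; Hotz and Miller, 1993). Li, Yang and Wang (2023) gave a finite-sample guarantee for policy learning in this setting. Their human anticipates her future noise but does not count it as reward.

Their guarantee rests on an *anchor*, an action whose value is zero in every state. With an anchor, the choice probabilities at a state reveal its action values. Prior knowledge often takes other forms. The reward may be constant in time, monotone, independent of some variable, or a combination of a few features. Three difficulties then arise. (i) The likelihood need not be concave in the reward. (ii) The restrictions involve states that never occur in the data, through which the human still plans. (iii) The transitions at those states cannot be estimated. This leads to our question:

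> *Whenever human choices determine a near-optimal policy, can an efficient learner find it from the choices alone?*

**Our Results.** The answer is yes below an explicit discount factor $\gamma_c$ and no above it.

(i) For $\gamma<\gamma_c$, we compute a polytope that contains the true reward and in which *every* reward reproduces the human's trajectory law to KL error $\widetilde O(dH/n)$ (Theorem 3.2). Here $d$ is the feature dimension, $H$ the horizon and $n$ the sample size. No identification assumption, coverage or knowledge of the transitions is needed.

(ii) For $\gamma<\gamma_c$, pessimistic planning at a center of this polytope competes with every learner whose average output is covered by the data (Theorem 4.1). The competitor may know the transitions and use unlimited computation.

(iii) For $\gamma>\gamma_c$, not knowing the transitions can raise the sample complexity from $H$ to $e^{\Omega(H)}$ (Theorem 5.1). With known transitions, learning can be statistically easy and cryptographically hard (Theorem 5.2). Both results hold with every policy covered and with rewards of constant size, at most $3.4$ for two actions.

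### 1.1 Related Work

**Reinforcement Learning with Human Feedback.** The closest work is Li et al. (2023), whose model and three-stage design we follow. Zhu, Jiao and Jordan (2023) study pessimistic learning from comparisons. For a maximum-entropy demonstrator (Ziebart, 2010), inverse RL with linear rewards and known transitions has a convex formulation, for which Schlaginhaufen and Kamgarpour (2026) prove fast rates. That demonstrator solves a concave maximization problem. Ours evaluates states with the Boltzmann operator, which is known to be expansive and to allow several fixed points (Littman, 1996; Asadi and Littman, 2017). Our horizon is finite, so her behavior is unique and easy to compute for every $\gamma$. The difficulty lies entirely in the inverse problem.

**Dynamic Discrete Choice Model.** Choices identify rewards only up to potential shaping (Ng, Harada and Russell, 1999; Magnac and Thesmar, 2002; Cao, Cohen and Szpruch, 2021). Recent finite-sample results therefore impose a normalization at every state (Kang, Yoganarasimhan and Jain, 2025; van der Laan, Kallus and Bibaut, 2025). Kalouptsidi et al. (2020) study the identified set under general linear restrictions. Our polytope combines conditional choice probabilities (Hotz and Miller, 1993; Arcidiacono and Miller, 2011) with projected temporal differences (Adusumilli and Eckardt, 2019). Our contribution is to determine when such a method loses essentially no information.

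**Pessimism and Lower Bounds.** Our planner is that of Jin, Yang and Wang (2021). The comparison with arbitrary learners is a two-point argument in the style of Donoho and Liu (1991). The constant $\gamma_c$ comes from the maximal variance of the surprisal, found by Reeb and Wolf (2015). The lower bounds borrow paired wires and signal restoration from von Neumann (1956), and repeated shifted comparators from Daskalakis, Goldberg and Papadimitriou (2009) and Chen, Deng and Teng (2009). They also use the commitment scheme of Naor (1991).

### 1.2 Notations and Preliminaries

An MDP has states $\mathcal S$, actions $\{1,\dots,A\}$ with $A\ge2$, horizon $H$, a fixed initial state and kernels $P_h$. We write $\mathbb P_hf(s,a)=\int f\,dP_h(\cdot\mid s,a)$. All terms with time index $H+1$ are zero. For $q\in\mathbb R^A$, let
$$\sigma_a(q)=\frac{e^{q_a}}{\sum_b e^{q_b}},\qquad B(q)=\sum_a\sigma_a(q)\,q_a .$$
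Adding a constant to $q$ leaves $\sigma(q)$ unchanged and adds that constant to $B(q)$.

The numbers $A$, $\gamma$ and the reward bound $R$ are fixed. The positive constants $C,c$, and those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on them and may change between lines. In statements about running time all inputs are rational. We put $M=R/(1-\gamma)$ and $\iota=\log(2dHn/\delta)$.

## 2 Problem Formulation

A human with reward $r$ and known discount factor $\gamma\in[0,1)$ behaves as in Li et al. (2023):
$$Q_h=r_h+\gamma\,\mathbb P_hV_{h+1},\qquad V_h(s)=B(Q_h(s,\cdot)),\qquad \pi_{b,h}(\cdot\mid s)=\sigma(Q_h(s,\cdot)).\tag{1}$$
Let $\mathsf P_r$ be the law of her trajectory. If $|r|\le R$, then $|Q_h|\le M$ and every action has probability at least $p_0=e^{-2M}/A$.

**Assumption 2.1 (Linear MDP with Reward Restrictions).** There is a known feature map $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|_2\le1$ such that the following hold.

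1. $P_h(\cdot\mid s,a)=\phi(s,a)\cdot\mu_h$ for unknown signed measures $\mu_h$ with $\|\int f\,d\mu_h\|_2\le\sqrt d\,\|f\|_\infty$.
2. The reward is $r_h^\theta=\phi\cdot\theta_h$, where $\theta$ lies in a polytope $\Theta\subset\mathbb R^{dH}$ of dimension $k$, given by known linear inequalities.
3. Every $\theta\in\Theta$ satisfies $|r_h^\theta|\le R$ and $\|\theta_h\|_2\le R\sqrt d$.

Tabular MDPs are the case of one-hot features. We abbreviate $\mathsf P_{r^\theta}$ to $\mathsf P_\theta$. The learner receives $2n$ independent trajectories from $\mathsf P_{\theta^*}$. As in Li et al., it is judged by the undiscounted return:
$$J_\theta(\pi)=\mathbb E_\pi\sum_{h=1}^H r_h^\theta(s_h,a_h),\qquad \operatorname{SubOpt}_\theta(\pi)=\max_{\pi'}J_\theta(\pi')-J_\theta(\pi).$$
For a policy or mixture of policies $\pi$, the *coverage coefficient* $\kappa(\pi)$ is the least $\kappa$ with $\mathbb E_\pi[\phi\phi^\top]\preceq\kappa\,\mathbb E_{\pi_b}[\phi\phi^\top]$ at every step.

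We do not assume that $\theta^*$ is identified. Instead we compete with the best that can be done. Let
$$\Theta_m=\{\theta\in\Theta:\mathrm{KL}(\mathsf P_{\theta^*}\|\mathsf P_\theta)\le1/m\}.$$

**Definition 2.2 (Oracle Learner).** An $(m,\varepsilon)$-*oracle* is a randomized map from $m$ trajectories to a policy whose expected suboptimality under $\theta$ is at most $\varepsilon$ for every $\theta\in\Theta_m$. It may depend on $P$ and use unlimited computation. Its *average output* $\pi^\circ$ is the mixture of its outputs under $\theta^*$.

**Definition 2.3 (Critical Discount).** Let $\gamma_c$ be the unique solution in $(0,1)$ of $t\log\frac{(A-1)(1+t)}{1-t}=2$, and let $L=1/\gamma_c$.

| $A$ | 2 | 3 | 10 | 50,000 |
|---|---|---|---|---|
| $\gamma_c$ | 0.834 | 0.753 | 0.572 | 0.179 |

Since $(L-1)e^{2L}=(A-1)(L+1)$, Lindemann's theorem shows that $\gamma_c$ is transcendental. Every rational discount factor therefore lies strictly on one side of it. The next lemma explains the constant.

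**Lemma 2.4 (Sensitivity of the Human's Value).** For all $q,u\in\mathbb R^A$,
$$|\nabla B(q)\cdot u|\le L\Big(\sum_a\sigma_a(q)u_a^2\Big)^{1/2}\le L\|u\|_\infty .$$
Moreover, $\nabla B(q)\cdot u=L$ for $q=(2L,0,\dots,0)$ and $u=(1,-1,\dots,-1)$.

*Proof.* Differentiation gives $\partial_aB=\sigma_a(1+q_a-B)$, and
$$\sum_a\sigma_a(1+q_a-B)^2=1+\operatorname{Var}_{a\sim\sigma}(\log\sigma_a).$$
By Reeb and Wolf (2015, Theorem 8 and Remark 9), this variance is maximized at $\sigma=(1-t,\frac t{A-1},\dots,\frac t{A-1})$, where $t\in(0,\frac12)$ solves $(1-2t)\log\frac{(A-1)(1-t)}t=2$. Thus $1-2t=\gamma_c$, and the maximizer is $\sigma(2L,0,\dots,0)$. At that point $B=L+1$, so $1+q_a-B$ equals $L$ for $a=1$ and $-L$ otherwise. This proves the equality and bounds the displayed sum by $L^2$. Cauchy–Schwarz gives the inequality. ∎

## 3 Reward Learning below the Critical Discount

Our method has two steps. It estimates the human's log-odds by maximum likelihood. It then keeps every reward that approximately satisfies the Bellman equation on the data, which is a linear equation once the log-odds are fixed.

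We use the first $n$ trajectories. Let $\Pi_h$ be the orthogonal projection of $\mathbb R^n$ onto $\{(\phi(s_h^i,a_h^i)\cdot w)_i:w\in\mathbb R^d\}$. Define
$$O_h(w)_{i,a}=\big(\phi(s_h^i,a)-\phi(s_h^i,1)\big)\cdot w,$$
$$W_h=\{w:\|w\|_\infty\le Md,\ \ |\phi(s_h^i,a)\cdot w|\le M\text{ for all }i,a\}.$$

---

**Algorithm 1: Reward Polytope from Choice Probabilities**

1. For each $h$, find $\widehat w_h\in W_h$ that maximizes $\sum_i\log\sigma_{a_h^i}(O_h(w)_{i,\cdot})$ to within $1$.
2. Compute $\psi_h^i=B(O_h(\widehat w_h)_{i,\cdot})$ to within $1/n$, and define the affine functions
$$T_h(\theta,w)_i=\phi(s_h^i,a_h^i)\cdot(w_h-\theta_h)-\gamma\big(\phi(s_{h+1}^i,1)\cdot w_{h+1}+\psi_{h+1}^i\big).$$
3. With $\beta=\lceil C_0d\iota\rceil$, consider the constraints
$$\theta\in\Theta,\quad w_h\in W_h,\quad\|O_h(w_h-\widehat w_h)\|_2^2\le\beta,\quad\|\Pi_hT_h(\theta,w)\|_2^2\le\beta\qquad(h\le H),\tag2$$
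where $\|\cdot\|_2^2$ is the sum of squared entries. Replace each square by the maximum of its tangents on a grid of mesh $1/(nA)$ covering the range of its argument.
4. Output the set $\mathcal K$ of all $\theta$ that are feasible for some $w$.

---

The arguments of the squares are $O(\sqrt n)$, so $\mathcal K$ is the projection of a polytope of polynomial size. The relaxed constraints follow from (2), and they imply (2) with $\beta+1$ in place of $\beta$.

### 3.1 First Step: Unvisited States Have Little Influence

Algorithm 1 ignores the Bellman equation away from the data. The following theorem justifies this. It holds in any MDP, linear or not.

**Theorem 3.1 (Stability under Approximate Shaping).** Let $\gamma<\gamma_c$ and $|r|,|r'|\le R$. Suppose there are functions $\Phi_h:\mathcal S\to[-2M,2M]$ such that
$$e_h=r_h'-r_h-\Phi_h+\gamma\,\mathbb P_h\Phi_{h+1}$$
satisfies $\mathbb E_{\mathsf P_r}[e_h(s_h,a_h)^2]\le\varepsilon^2$ for all $h$. Then $\mathrm{KL}(\mathsf P_r\|\mathsf P_{r'})\le CH\varepsilon^2$.

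*Proof.* This is shown in Appendix A. ∎

### 3.2 Reward Learning without an Anchor

**Theorem 3.2 (Confidence Polytope).** Let Assumption 2.1 hold, let $\gamma<\gamma_c$, and let the constant $C_0$ be large enough. With probability at least $1-\delta$,
$$\theta^*\in\mathcal K\qquad\text{and}\qquad\sup_{\theta\in\mathcal K}\mathrm{KL}(\mathsf P_{\theta^*}\|\mathsf P_\theta)\le\frac{CdH\iota}n .$$

*Proof.* This is shown in Appendix B. ∎

Both laws are taken under the true transitions, which the algorithm does not know. It follows that any point of $\mathcal K$ estimates whatever can be estimated about the reward.

**Corollary 3.3 (Comparison with Every Estimator).** Under the conditions of Theorem 3.2, let $n\ge C(k+1)dH\iota\,m$, and let $\varrho$ be any pseudometric on $\Theta$. Suppose some estimator, possibly depending on $P$, uses $m$ trajectories and has expected $\varrho$-error at most $\varepsilon$ on $\Theta_m$. Then, on the event of Theorem 3.2, $\varrho(\theta,\theta^*)\le10\varepsilon$ for every $\theta\in\mathcal K$.

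*Proof.* This is shown in Appendix C. ∎

## 4 Policy Learning via Centering and Pessimism

Planning with an arbitrary point of $\mathcal K$ can fail. For example, the zero reward may lie on its boundary and make every policy look optimal. We therefore plan at a center.

---

**Algorithm 2: Centered Pessimistic Planning**

1. Find $\theta^{(0)},\dots,\theta^{(l)}\in\mathcal K$, with $l\le k$, such that every point of $\mathcal K$ is an affine combination of them with coefficients in $[-2,2]$ (Lemma E.3).
2. Let $\widehat\theta$ be their average. If $\mathcal K$ is empty, take any point of $\Theta$.
3. Run pessimistic value iteration with reward $r^{\widehat\theta}$ on the other $n$ trajectories (Lemma E.4), and output its policy $\widehat\pi$.

---

Both algorithms run in time polynomial in $n,d,H$ and the input length, independently of $|\mathcal S|$.

### 4.1 Suboptimality Gap against Every Learner

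**Theorem 4.1 (Universal Learner below the Threshold).** Let Assumption 2.1 hold and let $\gamma<\gamma_c$. Suppose there is an $(m,\varepsilon)$-oracle with average output $\pi^\circ$. If $n\ge C(k+1)dH\iota\,m$, then with probability at least $1-\delta$,
$$\operatorname{SubOpt}_{\theta^*}(\widehat\pi)\le(k+1)\bigg(16\,\varepsilon+Cd^{3/2}H^2\iota\sqrt{\frac{\kappa(\pi^\circ)}n}\bigg).$$
If $P$ is known and step 3 is replaced by exact planning, the bound is $16(k+1)\varepsilon$, with no coverage condition.

*Proof.* This is shown in Appendix C. ∎

**Remark.** The algorithm uses neither $m$ nor $\varepsilon$, and the required $n$ is nearly linear in $m$. If oracles with bounded coverage attain a rate $m^{-\nu}$ with $\nu\le1/2$, it therefore attains $n^{-\nu}$, up to logarithms and a polynomial in $d$ and $H$. The coverage condition concerns a single policy, namely the competitor's.

**Remark.** In Rust's model the noise counts as reward, and $B$ becomes log-sum-exp. Its gradient is $\sigma$, so the inequality of Lemma 2.4 holds with $L=1$. Appendices A–C use only that inequality, boundedness and the behavior of $B$ under adding a constant. Hence Sections 3 and 4 hold in Rust's model for *every* $\gamma<1$, with $M=(R+\log A)/(1-\gamma)$. The next section shows that the two models differ sharply.

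## 5 Hardness above the Critical Discount

The derivative $\partial_aB$ is negative when action $a$ is poor enough. Improving that action makes the human choose it more often, which lowers her value. A state can therefore influence her far more than its visit probability suggests. Above $\gamma_c$ this effect outgrows the discount, and states that she almost never reaches can dictate her choices.

In this section $\gamma_c<\gamma<1$ and $R\ge2L+1$. A tabular instance is *uniformly covered* if
$$\Pr\nolimits_\pi(s_h=s,a_h=a)\le C\Pr\nolimits_{\pi_b}(s_h=s,a_h=a)$$
for every $\theta\in\Theta$, every policy $\pi$ and all $h,s,a$. This implies $\kappa(\pi)\le C$ for all $\pi$.

**Theorem 5.1 (Unknown Transitions Cost Exponentially Many Trajectories).** For every large even $H$, there are two transition models on seven states and a reward class $\Theta$ of dimension one with the following properties.

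1. Both instances are uniformly covered.
2. A polynomial-time learner that knows the transitions has expected suboptimality at most $e^{-cH}$ from $H$ trajectories, for every $\theta\in\Theta$.
3. Every learner that is not told the transitions and uses at most $e^{cH}$ trajectories has expected suboptimality at least $H/5$ for one of the two models and some $\theta\in\Theta$.

**Theorem 5.2 (Computational Hardness with Known Transitions).** Assume there are one-way functions secure against polynomial-size circuits. For every large $k$ there is a uniformly covered tabular instance, of size and horizon polynomial in $k$, with the following properties.

1. Some learner has expected suboptimality at most $e^{-ck}$ from $k^3$ trajectories, for every $\theta\in\Theta$.
2. Every polynomial-time learner, even if given $P$, has expected suboptimality at least $H/5$ for some $\theta\in\Theta$, once $k$ is large enough.

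*Proof.* Both theorems are proved in Appendix D. ∎

Each theorem rules out any version of Theorem 4.1 with polynomial losses above $\gamma_c$. The first needs no complexity assumption. Neither contradicts Li et al. (2023), because these instances have no anchor.

**Remark 5.3.** Li et al. take rewards in $[0,1]$. Both lower bounds hold in that range when $\gamma^N>\gamma_c$, where $N=\lceil2L(2L+1)\rceil$. The loss becomes $H/10$, and seven states become $O(1)$ states (Appendix D.4).

## 6 Conclusion

For every fixed $R\ge2L+1$, the discount $\gamma_c$ separates two regimes. Below it, choice probabilities, linear programming and pessimism extract what the data contain, up to polynomial factors. Above it, the information can be out of reach for statistical or for computational reasons.

Some questions remain. Our constants grow rapidly with $R$ and diverge as $\gamma$ approaches $\gamma_c$. We do not know whether the factor $k+1$ in Theorem 4.1 is necessary. For rewards in $[0,1]$ we have shown that both regimes occur, but we have not located the boundary.

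## Appendix A Proof for Theorem 3.1

The proof has two steps. A contraction in $L^p$, for a large constant $p$, shows that large errors are rare. A contraction in $L^2$ then controls the small errors. All $L^p$ norms are taken under $\mathsf P_r$ at the relevant step.

Let $Q,V$ and $Q',V'$ solve (1) for $r$ and $r'$. Define
$$u_h=Q_h'-Q_h-\Phi_h,\qquad\bar u_h(s)=\max_a|u_h(s,a)|\le4M,$$
$$y_h(s)=B\big(Q_h(s,\cdot)+u_h(s,\cdot)\big)-B\big(Q_h(s,\cdot)\big).$$
Then $V_h'-V_h=\Phi_h+y_h$. Subtracting the two Bellman equations gives $u_h=e_h+\gamma\mathbb P_hy_{h+1}$. By Minkowski's and Jensen's inequalities, for every $p\ge1$,
$$\|u_h\|_{L^p}\le\|e_h\|_{L^p}+\gamma\|y_{h+1}\|_{L^p}.\tag3$$
Every action has probability at least $p_0$, so
$$\|\bar u_h\|_{L^p}\le p_0^{-1/p}\|u_h\|_{L^p}.\tag4$$
Since $\gamma L<1$, we can fix $\tau>0$ with $\rho:=\gamma Le^\tau<1$.

**Step (1).** Fix $p\ge2$ with $p_0^{-1/p}\le e^\tau$. Lemma 2.4 gives $|y_h|\le L\bar u_h$. Hence (3) and (4) give
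$$\|u_h\|_{L^p}\le\|e_h\|_{L^p}+\rho\|u_{h+1}\|_{L^p}.$$
Because $|e_h|\le6M$, we have $\|e_h\|_{L^p}^p\le(6M)^{p-2}\varepsilon^2$. Summing the geometric series yields $\|u_h\|_{L^p}^p\le C\varepsilon^2$. By (4) and Markov's inequality,
$$\Pr\big(\bar u_h(s_h)>\tau\big)\le C\varepsilon^2.\tag5$$

**Step (2).** If $\bar u_h(s)\le\tau$, then $\sigma_a(Q_h+tu_h)\le e^{2\tau}\sigma_a(Q_h)$ at $s$ for all $t\in[0,1]$. The mean value theorem and Lemma 2.4 therefore give, at every state,
$$|y_h(s)|\le Le^\tau\Big(\sum_a\pi_{b,h}(a\mid s)\,u_h(s,a)^2\Big)^{1/2}+4ML\,\mathbf 1\{\bar u_h(s)>\tau\}.$$
Using (5) and the case $p=2$ of (3), we get $\|u_h\|_{L^2}\le C\varepsilon+\rho\|u_{h+1}\|_{L^2}$. Thus $\|\bar u_h\|_{L^2}\le C\varepsilon$ for all $h$.

The policy for $r'$ is $\sigma(Q_h+u_h)$. Hoeffding's lemma gives
$$\mathrm{KL}\big(\sigma(q)\,\|\,\sigma(q+u)\big)=\log\mathbb E_{\sigma(q)}e^u-\mathbb E_{\sigma(q)}u\le\tfrac12\|u\|_\infty^2 .$$
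The chain rule for KL divergence completes the proof. ∎

## Appendix B Proof for Theorem 3.2

Let $Q_h$ be the human's true action values. By Assumption 2.1, $Q_h=\phi\cdot w_h^*$ with $\|w_h^*\|_2\le M\sqrt d$, so $w_h^*\in W_h$.

For $\theta\in\Theta$ and any $w$ with $\|w_h\|_\infty\le Md$, let $\widetilde Q_h$ be $\phi\cdot w_h$ clipped to $[-M,M]$. Define
$$\widetilde V_h(s)=B(\widetilde Q_h(s,\cdot)),\qquad\mathcal E_h=\widetilde Q_h-r_h^\theta-\gamma\mathbb P_h\widetilde V_{h+1},$$
$$\Phi_h(s)=\widetilde Q_h(s,1)-Q_h(s,1),\qquad D_h=\widetilde Q_h-Q_h-\Phi_h,\qquad\bar D_h(s)=\max_a|D_h(s,a)|.$$
These functions are bounded. Each is $O(1)$-Lipschitz, from the Euclidean norm to the sup norm, in at most $3d$ parameters of size $O(d)$. Each family therefore has a $1/n$-cover of size $e^{Cd\iota}$ that does not depend on the data.

**Step (1): concentration.** Put
$$\zeta_h(w)_i=\widetilde V_{h+1}(s_{h+1}^i)-\mathbb P_h\widetilde V_{h+1}(s_h^i,a_h^i).$$
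We claim that, with probability at least $1-\delta$, for all $h,\theta,w$,
$$\|O_h(\widehat w_h-w_h^*)\|_2^2\le Cd\iota,\tag6$$
$$\|\Pi_h\zeta_h(w)\|_2^2\le Cd\iota,\tag7$$
$$\|g\|_{L^2}^2\le\frac2n\sum_ig(s_h^i,a_h^i)^2+\frac{Cd\iota}n\qquad\text{for }g\in\{\mathcal E_h,\bar D_h\}.\tag8$$

For (6), condition on the states $s_h^i$ and view the negative log-likelihood as a function of $O_h(w)$. Its Hessian has blocks $v\mapsto\operatorname{Var}_\sigma(v)$. When $v_1=0$ and $w\in W_h$,
$$\operatorname{Var}_\sigma(v)\ge\sigma_1\sum_a\sigma_av_a^2\ge p_0^2\|v\|_2^2 .$$
The gradient $Z$ at $O_h(w_h^*)$ has independent, centered, bounded blocks. Let $\Pi'$ project onto the range of $O_h$, which has dimension at most $d$. For $\Delta=O_h(\widehat w_h-w_h^*)$, strong convexity gives
$$\tfrac12p_0^2\|\Delta\|_2^2\le\|\Pi'Z\|_2\|\Delta\|_2+1 .$$
Lemma E.1 now gives (6).

For (7), condition on the pairs $(s_h^i,a_h^i)$ and apply Lemma E.1 to each element of the cover. Passing to the cover changes $\|\zeta_h\|_2$ by at most $2$. Inequality (8) is Lemma E.2. None of the constants in (6)–(8) depends on $C_0$.

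**Step (2): the truth is feasible.** Suppose $w_h\in W_h$ for all $h$, so clipping is inactive on the data. Let $\mathbf e_h=(\mathcal E_h(s_h^i,a_h^i))_i$. The MDP is linear, so $\Pi_h\mathbf e_h=\mathbf e_h$. From the definitions,
$$T_h=\mathbf e_h-\gamma\zeta_h+\gamma\nu_h,\qquad(\nu_h)_i=B\big(O_{h+1}(w_{h+1})_{i,\cdot}\big)-\psi_{h+1}^i .$$
By (7) and Lemma 2.4,
$$\|\Pi_hT_h-\mathbf e_h\|_2\le C\sqrt{d\iota}+L\,\|O_{h+1}(w_{h+1}-\widehat w_{h+1})\|_2.\tag9$$
At $(\theta^*,w^*)$ we have $\mathbf e_h=0$. By (6) and (9), this point satisfies (2) if $C_0$ is large enough.

**Step (3): every feasible reward is an approximate shaping.** Let $(\theta,w)$ be feasible. By (9), $\|\mathbf e_h\|_2^2\le Cd\iota$. On the data, $D_h$ equals $O_h(w_h-w_h^*)$, whose squared norm is at most $Cd\iota$ by feasibility and (6). Hence (8) gives
$$\|\mathcal E_h\|_{L^2}^2+\|\bar D_h\|_{L^2}^2\le Cd\iota/n .$$
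Subtracting the true Bellman equation from the definition of $\mathcal E_h$ gives
$$r_h^\theta-r_h^{\theta^*}-\Phi_h+\gamma\mathbb P_h\Phi_{h+1}=D_h-\mathcal E_h-\gamma\mathbb P_h\big[B(Q_{h+1}+D_{h+1})-B(Q_{h+1})\big].$$
The $L^2$ norm of the right side is at most
$$\|\bar D_h\|_{L^2}+\|\mathcal E_h\|_{L^2}+L\|\bar D_{h+1}\|_{L^2}\le C\sqrt{d\iota/n}.$$
Since $|\Phi_h|\le2M$, Theorem 3.1 applies and proves the claim. ∎

## Appendix C Proof for Corollary 3.3 and Theorem 4.1

Fix the first $n$ trajectories on the event of Theorem 3.2. By the assumption on $n$,
$$m\,\mathrm{KL}(\mathsf P_{\theta^*}\|\mathsf P_\theta)\le\frac1{8(k+1)}\qquad\text{for all }\theta\in\mathcal K.\tag{10}$$
In particular, $\mathcal K\subseteq\Theta_m$.

**Lemma C.1.** For any set of at most $k+1$ points $\theta^{(j)}\in\mathcal K$, there is a distribution $\mathsf Q$ on $m$-tuples of trajectories with $\mathsf Q\le2\mathsf P_{\theta^*}^m$ and $\mathsf Q\le8\mathsf P_{\theta^{(j)}}^m$ for all $j$.

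*Proof.* Let $\ell_j=d\mathsf P_{\theta^{(j)}}^m/d\mathsf P_{\theta^*}^m$. Squared Hellinger distance is at most KL divergence, so (10) gives
$$\mathsf P_{\theta^*}^m(\ell_j<\tfrac14)\le4\,\mathbb E_{\theta^*}\big(1-\sqrt{\ell_j}\big)^2\le\frac1{2(k+1)}.$$
The event that all $\ell_j\ge\frac14$ thus has probability at least $\frac12$. Let $\mathsf Q$ be $\mathsf P_{\theta^*}^m$ conditioned on it. ∎

**Proof of Corollary 3.3.** Apply the lemma to the single point $\theta$, and run the estimator on data from $\mathsf Q$. Its expected distance is at most $8\varepsilon$ from $\theta$ and at most $2\varepsilon$ from $\theta^*$. The triangle inequality finishes the proof. ∎

**Proof of Theorem 4.1.** Apply the lemma to the points chosen by Algorithm 2. Let $\bar\pi$ be the mixture of the oracle's outputs on data from $\mathsf Q$. Suboptimality is nonnegative, so
$$\operatorname{SubOpt}_{\theta^{(j)}}(\bar\pi)\le8\varepsilon,\qquad\operatorname{SubOpt}_{\theta^*}(\bar\pi)\le2\varepsilon,\qquad\kappa(\bar\pi)\le2\kappa(\pi^\circ).$$
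The other $n$ trajectories are independent of $\widehat\theta$. Lemma E.4 therefore gives
$$J_{\widehat\theta}(\bar\pi)-J_{\widehat\theta}(\widehat\pi)\le\eta:=Cd^{3/2}H^2\iota\sqrt{\kappa(\pi^\circ)/n}.$$
With exact planning this holds with $\eta=0$.

Consider the affine function $g(\theta)=J_\theta(\bar\pi)-J_\theta(\widehat\pi)+8\varepsilon$. It is nonnegative at each $\theta^{(j)}$. Its average over these points is $g(\widehat\theta)\le8\varepsilon+\eta$. Since $\theta^*\in\mathcal K$ is an affine combination of them with coefficients at most $2$,
$$g(\theta^*)\le2\sum_jg(\theta^{(j)})\le2(k+1)(8\varepsilon+\eta).$$
Finally, $\operatorname{SubOpt}_{\theta^*}(\widehat\pi)\le2\varepsilon+g(\theta^*)-8\varepsilon\le g(\theta^*)$. Using failure probability $\delta/2$ for each half of the data proves the theorem. ∎

## Appendix D Proof for the Hardness Results

We build an amplifier from the human's value function, assemble amplifiers into circuits, and place the circuits where no policy is likely to reach them.

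### D.1 Amplifiers and Networks

For a parameter $z$, let
$$G(y)=B(z+y,-y,\dots,-y),\qquad F(y)=\tfrac12\big(G(y)-G(-y)\big).$$

**Lemma D.1 (Amplifier).** Let $\gamma L>1$. There are rationals $z\in[2,2L+\frac12]$ and $\omega\in(0,1)$, and a number $\xi>0$ with $\gamma\omega\xi\le\frac14$, with the following properties. The function $f(t)=F(\gamma\omega t)$ is an odd increasing bijection of $[-\xi,\xi]$, and
$$f(t)\ge(1+c)t\ \text{ on }[0,\xi/2],\qquad\xi-f(t)\le(1-c)(\xi-t)\ \text{ on }[\xi/2,\xi].\tag{11}$$

*Proof.* First take $z=2L$. By Lemma 2.4, $F'\le L=F'(0)$. The function $F$ is odd and analytic. It is also bounded, because $0\le\max q-B(q)\le\log A$. Hence it is not linear, and $F(y)<Ly$ for all $y>0$.

Choose $y_1\in(0,\frac14]$ with $F'>0$ on $[0,y_1]$. This condition and the inequality
$$\max\{1/\gamma,\ F(y_1)/y_1\}<F'(0)$$
persist when $z$ is moved to a nearby rational. Fix such a $z$.

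The function $F(y)/y$ is analytic and nonconstant, so it has finitely many critical values on $[0,y_1]$. Choose a rational $\omega$ such that $\lambda=1/(\gamma\omega)$ avoids them and lies strictly between the two sides of the last display. Then $\omega<1$. Let $y_0\in(0,y_1)$ be the first point where $F(y)/y=\lambda$, and put $\xi=\lambda y_0$.

Now $f'(0)>1$, $f(t)>t$ on $(0,\xi)$, and $f(\xi)=\xi$. The derivative of $F(y)/y$ at $y_0$ is negative, so $f'(\xi)<1$. Compactness gives (11). ∎

**Networks.** A *network* is a directed acyclic graph of gates. Gate $v$ has a bias $b_v$ and weights $\alpha_{vu}$ on its inputs, with $|b_v|+\xi\sum_u|\alpha_{vu}|\le\xi$. Its *signal* $X_v$ is given by
$$Y_v=\gamma\omega\Big(b_v+\sum_u\alpha_{vu}X_u\Big),\qquad X_v=F(Y_v).$$
By induction, $|X_v|\le\xi$ and $|Y_v|\le\frac14$.

A *source* is a gate with no inputs. A *buffer* has one input of weight $1$ and no bias, so it applies $f$. The biases of sources may depend affinely on a parameter $x\in[-1,1]^k$. No other bias or weight depends on $x$. Some gates that feed no other gate are designated as *outputs*.

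Fix a rational $\xi_0\in(0.9\xi,\xi)$. A signal is a *bit* if its magnitude is at least $\xi_0$, with positive meaning true. By (11), $O(1+\log(\xi/\eta))$ buffers turn a signal of magnitude at least $\eta$ into a bit of the same sign. After $j$ further buffers it is within $\xi(1-c)^j$ of $\pm\xi$.

**The MDP of a network.** Each gate $v$ has two states $v^+$ and $v^-$. There is also an absorbing sink with zero reward. Put $\chi(1)=1$ and $\chi(a)=-1$ for $a\ne1$. At state $v^\varsigma$, action $a$ has sign $\tau=\varsigma\chi(a)$ and acts as follows.

- It pays $z\mathbf 1\{a=1\}+\tau\gamma\omega b_v$.
- For each input $u$, it moves to $u^{\tau\operatorname{sgn}\alpha_{vu}}$ with probability $\omega|\alpha_{vu}|$.
- With the remaining probability it moves to the sink.

From the initial state, regardless of the action, the process moves with probability $\frac12$ to $v^+$ for a uniformly random output $v$. Otherwise it moves to a *guessing state*. There action $a$ leads to an absorbing state $o^{\chi(a)}$. State $o^\pm$ pays $\pm x_1$ at each step $h>H/2$. All other rewards are zero.

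The horizon $H$ is large, even, and greater than the number of gates on any path. The rewards are affine in $x$ and bounded by $2L+1$. Assumption 2.1 thus holds with one-hot features and with $\Theta$ the image of the cube.

**Lemma D.2.** This MDP has the following properties.

(a) At $v^\varsigma$ the human plays $\sigma(z+\varsigma Y_v,-\varsigma Y_v,\dots,-\varsigma Y_v)$. At the guessing state her choice is within $C\gamma^{H/2}$ of uniform in total variation. Elsewhere it is uniform.

(b) The instance is uniformly covered.

(c) The suboptimality of a policy is $\frac H2|x_1|$ times its probability of guessing the wrong sign of $x_1$, plus a nonnegative network loss. If sources are reached with probability at most $\eta$, a policy that is optimal for any other parameter $x'$ has network loss at most $\eta$.

*Proof.* (a) Whenever a gate is reached, enough steps remain to traverse every path below it, so we omit the time index. Suppose by induction that $V(u^\pm)=\bar V_u\pm X_u$ for the inputs of $v$. Then
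$$Q(v^\varsigma,a)=z\mathbf 1\{a=1\}+\varsigma\chi(a)Y_v+\gamma\omega\sum_u|\alpha_{vu}|\bar V_u .$$
The last term depends on neither $\varsigma$ nor $a$. This gives the stated policy, and also $V(v^+)-V(v^-)=G(Y_v)-G(-Y_v)=2X_v$, which completes the induction. At the guessing state $|Q|\le C\gamma^{H/2}$. At the remaining states all actions are identical.

(b) By (a), every action has probability at least $p_1=e^{-z-1}/A$. Call a state with its sign erased a *location*. The law of the location at each step is the same for every policy, as is the law of the state at steps 1 and 2. At later steps the sign is set by the action taken on entering the location. Given the location, each sign therefore has probability at least $p_1$ under the human's policy. The coverage ratio is at most $p_1^{-2}$.

(c) The two branches do not interact. The guessing branch has probability $\frac12$, and a wrong guess loses $2|x_1|$ on each of $H/2$ steps. In the network, changing $x$ changes only the rewards at sources, by at most $\frac12$. A trajectory meets at most one source, so every policy's network return changes by at most $\eta/2$. ∎

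Suppose an output $v$ is a buffer whose input is a bit. By (a), the probability of action 1 at $v^+$ differs from $\sigma_1(z,0,\dots,0)$ by at least a constant, in the direction of that bit. By Hoeffding's inequality, $j$ visits then reveal the bit with error probability $e^{-\Omega(j)}$.

### D.2 Proof for Theorem 5.1

Take $k=1$ and a chain of gates $v_1,\dots,v_{H-1}$. The source $v_1$ has bias $\xi_0x$. Gate $v_2$ has no bias and weight $\alpha\in\{-1,1\}$ on $v_1$. The remaining gates are buffers, and $v_{H-1}$ is the output.

The two values of $\alpha$ give two transition models with the same reward class. The gates are visited at distinct steps, so they can share one pair of states. This leaves seven states. Part 1 is Lemma D.2(b).

The input signal of the output gate is $\alpha f^{H-2}(\xi_0x)$, where the power denotes iteration. By (11), it is a bit of sign $\alpha\operatorname{sgn}x$ whenever $|x|\ge e^{-cH}$. A learner that knows $\alpha$ reads this bit from $H$ trajectories, with error probability $e^{-\Omega(H)}$. It then plans as if $x$ were equal to the inferred sign. A wrong guess when $|x|<e^{-cH}$ costs at most $He^{-cH}$. The source is reached with probability at most $\omega^{H-2}$. Lemma D.2(c) gives part 2.

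Now compare $(\alpha,x)=(1,1)$ with $(\alpha,x)=(-1,-1)$. Since $f$ is odd, $Y_{v_j}$ is the same in both instances for every $j\ge2$. The trajectories can thus be coupled to agree unless $v_2$ is reached or the choices at the guessing state differ. Their total variation distance is at most
$$\omega^{H-3}+C\gamma^{H/2}=e^{-\Omega(H)}.$$
The correct guesses in the two instances are opposite. With at most $e^{cH}$ trajectories and $c$ small, any learner guesses wrongly with probability $\frac12-o(1)$ or more in one of them. Lemma D.2(c) gives part 3. ∎

### D.3 Proof for Theorem 5.2

**Step (1): a hidden bit.** By Håstad et al. (1999), the assumption yields a generator $\mathsf{PRG}$ from $k-1$ bits to $3k$ bits that is pseudorandom against polynomial-size circuits. Following Naor (1991), fix a string $\Delta$ of length $3k$ that is not the XOR of two outputs of $\mathsf{PRG}$. Such a string exists by counting. For $x\in\{-1,1\}^k$, let
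$$g(x)=\begin{cases}\mathsf{PRG}(x_2,\dots,x_k)&\text{if }x_1=-1,\\ \mathsf{PRG}(x_2,\dots,x_k)\oplus\Delta&\text{if }x_1=1.\end{cases}$$
Then $g(x)$ determines $x_1$. For uniform $x$, both conditional laws of $g(x)$ are pseudorandom. So polynomial-size circuits predict $x_1$ from $g(x)$ with probability at most $\frac12+o(1)$.

**Step (2): the network.** If $X_1$ and $X_2$ are bits, then $(\xi_0-X_1-X_2)/3$ is at most $-\xi/4$ when both are true, and at least $\xi/4$ otherwise. A gate with bias $\xi_0/3$ and weights $-\frac13,-\frac13$, followed by $O(1)$ buffers, therefore computes NAND. Hence networks compute Boolean circuits with constant overhead.

For $t\in[0,\frac12]$, a source with bias $\xi_0(x_i-t)/2$, followed by $O(k)$ buffers, yields the bit $\operatorname{sgn}(x_i-t)$ whenever $|x_i-t|\ge2^{-k}$.

Build $2k$ copies of a circuit for $g$. With $t_j=j/(4k)$, copy $j$ receives the inputs
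$$\operatorname{sgn}(x_1),\ \operatorname{sgn}(x_2-t_j),\ \dots,\ \operatorname{sgn}(x_k-t_j).$$
Append a chain of $2k$ buffers to each of the $6k^2$ circuit outputs. The ends of these chains are the outputs of the network. The size and horizon are polynomial in $k$, and Lemma D.2(b) gives uniform coverage.

**Step (3): the data determine a good policy.** Fix any $x\in[-1,1]^k$ with $|x_1|\ge2^{-k}$. For large $k$, each of $x_2,\dots,x_k$ lies within $2^{-k}$ of at most one $t_j$. So at least $k+1$ of the $2k$ copies receive only bits, and each of these outputs a value of $g$ that determines $\operatorname{sgn}x_1$.

With $k^3$ trajectories, except with probability $e^{-\Omega(k)}$, every output is visited $\Omega(k)$ times and all outputs of these copies are read correctly. The learner decodes each copy by exhaustive search, choosing arbitrarily if there is no preimage. It takes the majority sign $\widehat b$ and plans for the parameter $(\widehat b,0,\dots,0)$.

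A wrong guess when $|x_1|<2^{-k}$ costs at most $H2^{-k}$. Sources are reached with probability at most $\omega^{2k}$. Lemma D.2(c) gives part 1.

**Step (4): the data can be simulated.** Let $x$ be uniform on $\{-1,1\}^k$. Every copy now computes $g(x)$. In the last $k$ gates of each chain, $Y_v$ is within $e^{-\Omega(k)}$ of $\pm\gamma\omega\xi$, with the sign given by the corresponding bit of $g(x)$. A trajectory passes beyond these gates with probability at most $\omega^k$.

By Lemma D.2(a), a polynomial-size circuit given only $g(x)$ can therefore sample a trajectory to within total variation $e^{-\Omega(k)}$. It needs only the public transitions and the two limiting choice distributions, stored to $O(k)$ digits.

Run any polynomial-time learner on simulated trajectories and sample its action at the guessing state. This is a polynomial-size predictor of $x_1$ from $g(x)$, so it errs with probability at least $\frac12-o(1)$. Replacing polynomially many simulated trajectories by real ones changes this probability by $o(1)$. By Lemma D.2(c), the learner's suboptimality, averaged over $x$, is at least $(\frac14-o(1))H$. This proves part 2. ∎

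### D.4 Proof for Remark 5.3

Apply Lemma D.1 and the network construction with discount $\gamma^N$. Stretch each move out of a gate to $N$ steps, using intermediate states that remember the gate state and action and at which all actions are identical. At each of the $N$ steps, pay the original reward divided by $\sum_{j<N}\gamma^j$. The human's action values at the gates are unchanged.

The divisor is at least $N/L\ge2(2L+1)$, so these rewards lie in $[-\frac12,\frac12]$. Halve the rewards at $o^\pm$, and add $\frac12$ to every reward in the MDP. This shift changes neither choices nor suboptimality. The coverage ratio grows by at most a factor $A$. The proofs above now apply, with a chain of $\lfloor(H-1)/N\rfloor$ gates in D.2 and a horizon $N$ times longer in D.3. ∎

## Appendix E Auxiliary Lemmas

**Lemma E.1 (Projected Noise).** Let $Z$ consist of independent centered blocks of norm $O(1)$. Let $\Pi$ be a fixed orthogonal projection of rank at most $d$. With probability at least $1-e^{-t}$, $\|\Pi Z\|_2^2\le C(d+t)$.

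*Proof.* The unit sphere of the range of $\Pi$ has a $\frac12$-net of size at most $5^d$, and $\|\Pi Z\|_2\le2\max_v\langle v,Z\rangle$ over this net. Apply Hoeffding's inequality and a union bound. ∎

**Lemma E.2 (Empirical and Population Norms).** Let a class of functions bounded by $O(1)$ have a sup-norm $1/n$-cover of size $\mathcal N$. For $n$ i.i.d. points $Z_i$, with probability at least $1-\delta$, every $g$ in the class satisfies
$$\mathbb Eg^2\le\frac2n\sum_ig(Z_i)^2+\frac{C\log(2\mathcal N/\delta)}n .$$

*Proof.* Since $\operatorname{Var}(g^2)\le C\,\mathbb Eg^2$, Bernstein's inequality gives the bound on the cover. Passing to the whole class costs $O(1/n)$. ∎

**Lemma E.3 (Barycentric Spanner; Awerbuch and Kleinberg, 2008).** Let a compact set span a space of dimension $l+1$. With polynomially many linear optimizations over the set, one can find $l+1$ of its points such that every point of the set is a linear combination of them with coefficients in $[-2,2]$.

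Algorithm 2 applies this to $\{(1,\theta):\theta\in\mathcal K\}$. The first coordinate makes the combinations affine. Both the span and the optimizations are computed by linear programming.

**Lemma E.4 (Pessimistic Value Iteration; Jin et al., 2021).** Under Assumption 2.1, fix $\theta\in\Theta$. Run pessimistic value iteration with the known reward $(r^\theta+R)/(2R)$ on $n$ independent trajectories of $\pi_b$. With probability at least $1-\delta$, its output satisfies, for every mixture of policies $\pi$,
$$J_\theta(\pi)-J_\theta(\widehat\pi)\le Cd^{3/2}H^2\iota\sqrt{\kappa(\pi)/n}.$$

*Proof.* Constants are linear in $\phi$, because $\mathbb P_h1=1$. So the rescaled reward $r$ is linear, takes values in $[0,1]$, and has parameter norm at most $\sqrt d$. Write $J$ for its return and $\phi_h^i=\phi(s_h^i,a_h^i)$. Put
$$\Lambda_h=I+\sum_i\phi_h^i\phi_h^{i\top},\qquad\Gamma_h=CdH\sqrt\iota\,(\phi^\top\Lambda_h^{-1}\phi)^{1/2}.$$
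Jin et al. (2021, Lemmas 5.1 and 5.2) show that, with probability at least $1-\delta/2$, the algorithm's estimates satisfy
$$0\le r_h+\mathbb P_h\widehat V_{h+1}-\widehat Q_h\le2\Gamma_h$$
everywhere. Here $\widehat V_h=\max_a\widehat Q_h$ and $\widehat\pi$ is greedy. Telescoping gives $J(\widehat\pi)\ge\widehat V_1(s_1)$, and $J(\pi)\le\widehat V_1(s_1)+2\sum_h\mathbb E_\pi\Gamma_h$ for every $\pi$.

Let $\Sigma_h=\mathbb E_{\pi_b}[\phi\phi^\top]$ and $j=\lceil8\log(2dH/\delta)\rceil$. Apply the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) to the $n$ matrices $\phi_h^i\phi_h^{i\top}$ and $j$ copies of $I$, each conjugated by $(n\Sigma_h+jI)^{-1/2}$. These have norm at most $1/j$ and their expected sum is $I$. Except with probability $de^{-j/8}\le\delta/(2H)$,
$$j\Lambda_h\succeq jI+\sum_i\phi_h^i\phi_h^{i\top}\succeq\tfrac12\,n\Sigma_h .$$
Hence $\mathbb E_\pi[\phi^\top\Lambda_h^{-1}\phi]\le2jd\,\kappa(\pi)/n$. Jensen's inequality and a sum over $h$ complete the proof. ∎
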